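# Limits of Exact Scenario Reduction on Regular Scenario Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal reduction of regular scenario trees, which have independent, symmetric and equally likely increments, under the maximum norm. For certain binary and ternary trees, Heitsch and Römisch found the minimal distance explicitly when at least $N/4$, respectively $2N/9$, of the $N$ scenarios are kept. We determine how far their formula extends. For binary trees with equal steps it holds down to $2^{\lfloor(\log_2N)/3\rfloor}$ scenarios, and for no regular binary tree does it hold below that number. The best possible order is $\sqrt N$ if the smallest step occurs only once, and $N/\log N$ if the steps increase strictly. Ternary analogues are given, with a gap in the first case. We then prove two obstacles to a general solution. Computing the minimal distance of a binary tree from its list of steps is #P-hard. If the branching degree is part of the input, optimal reduction of an explicitly listed regular tree is strongly NP-hard, even with two stages and an arbitrarily small proportion of deleted scenarios.

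**Key Words:** stochastic programming, scenario reduction, scenario tree, covering number, computational complexity

**MSC:** 90C15, 90C60

## 1 Introduction

Suppose that the random data of a stochastic program take $N$ equally likely values $\omega_1,\dots,\omega_N$. Scenario reduction replaces this distribution by the closest one carried by $n$ of the scenarios. For the Kantorovich distance induced by the maximum norm, the redistribution rule of [3] shows that the smallest possible error is

$$D_n^{min}=\frac1N\min_{\#S=n}F(S),\qquad F(S):=\sum_{i=1}^N\min_{\omega\in S}\|\omega_i-\omega\|_\infty . \tag{1}$$

Here $S$ ranges over sets of scenarios. We call its elements *centers*.

Heitsch and Römisch [7] introduced *regular trees* as test problems for which (1) can be solved. Such a tree is given by sets $V_1,\dots,V_K\subset\mathbb R$ with $V_k=-V_k$ and $\#V_k=d$. Its $N=d^K$ scenarios are

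$$(0,\;v_1,\;v_1+v_2,\;\dots,\;v_1+\dots+v_K),\qquad v_k\in V_k .$$

A binary tree has $V_k=\{\pm\delta^k\}$ and a ternary tree has $V_k=\{0,\pm\delta^k\}$, with $\delta^k>0$. In these cases the *step* $a_k$ is the distance between consecutive elements of $V_k$, and we put $a:=\min_ka_k$. Propositions 3.1 and 3.2 of [7] assume that a smallest step is followed by two steps of size at most $2a$. They state that

$$D_n^{min}=\frac{N-n}{N}\,a \tag{2}$$

for $n\ge N/4$ in the binary case (the 3/4-solution) and for $n\ge2N/9$ in the ternary case (the 7/9-solution).

We ask how small $n$ can be in (2), and whether regularity makes (1) tractable outside the range of (2). We know of no earlier answer to either question. Worst-case errors and approximation algorithms for general distributions are treated in [11]. Median problems for arbitrary planar point sets are NP-hard [9,10], but those constructions place points freely, whereas a regular tree contains every combination of its increments. In [13] it is shown to be #P-hard to compute the transport distance between a product distribution and a given two-point distribution. In (1) the centers are optimized and must belong to the tree.

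Let $\nu$ be the least $n$ for which (2) holds. In Section 2 we obtain the following orders for the smallest value of $\nu$ within each class of trees.

| Class of trees | Binary | Ternary |
|---|---|---|
| all regular trees | $N^{1/3}$ | between $N^{0.381}$ and $N^{0.421}$ |
| smallest step occurs once | $N^{1/2}$ | $N^{\log_32}$ |
| strictly increasing steps | $N/\log N$ | $N/\log N$ |

The constructions use a discrete version of the corridors of Kolmogorov and Tikhomirov [8] and the covering codes of [2]. In Section 3 we show that evaluating (1) from the steps of a binary tree is #P-hard. In Section 4 we prove NP-hardness for regular trees with two stages and unrestricted branching degree, where $n/N$ may be arbitrarily close to 1. Section 5 shows that the thresholds of [7] are exact for its first two test trees, and it supplies test trees with much larger known ranges.

## 2 Range of the explicit formula

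Let $d\in\{2,3\}$. We identify scenarios with words in $\{0,\dots,d-1\}^K$, so that their distance is

$$c(x,y)=\max_{k\le K}\Big|\sum_{j\le k}a_j(x_j-y_j)\Big| .$$

The first letter at which two words differ shows that $c(x,y)\ge a$ for $x\ne y$. Call $S$ a *cover* if every word is within distance $a$ of $S$. Then (2) holds if and only if there is a cover with $n$ elements. Hence $\nu$ is the smallest size of a cover, and (2) holds exactly for $\nu\le n\le N$.

**Lemma 2.1 (separation)** *A family of words with pairwise distances greater than $2a$ has at most $\nu$ members. In particular, let $B_1,\dots,B_l$ be disjoint intervals of stages. Put $s_i=d$ if $\sum_{k\in B_i}a_k>2a$. Otherwise put $s_i=2$ if $(d-1)\sum_{k\in B_i}a_k>2a$, and $s_i=1$ in the remaining case. Then $\nu\ge s_1\cdots s_l$.*

**Proof:** No center is within distance $a$ of two members of the family. For the second claim, take words that are constant on each $B_i$ and zero elsewhere. On $B_i$ allow all letters, the two extreme letters, or only 0, according to the three cases. Two such scenarios are more than $2a$ apart at the end of the first interval on which they differ. □

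For the upper bounds we follow the integers $e_k:=\sum_{j\le k}(x_j-y_j)$, with $e_0=0$. The next lemma is the corridor argument of [8] in discrete form.

**Lemma 2.2 (rounding)** *Let $I$ consist of $w=(d-1)l$ consecutive integers, and let $e_k\in I$. For any $x_{k+1},\dots,x_{k+l}$, one can take $y_{k+1},\dots,y_{k+l}$ all equal to $0$, or all equal to $d-1$, so that $e_{k+1},\dots,e_{k+l}\in I$.*

**Proof:** Let $s=x_{k+1}+\dots+x_{k+l}$. With the first choice the sequence is nondecreasing and ends at $e_k+s$. This works unless $e_k+s>\max I$. In that case the second choice gives a nonincreasing sequence ending at $e_k+s-w\ge\min I$. □

**Theorem 2.3 (cube-root solution)**

*(i) Every regular binary tree satisfies $\nu\ge2^{\lfloor K/3\rfloor}$. Equality holds if all steps are equal.*

*(ii) Every regular ternary tree satisfies $\nu\ge\rho^{K-1}$, where $\rho=1.521\ldots$ is the real root of $\rho^3=\rho+2$. If all steps are equal, then $\nu\le2^{\lfloor2K/3\rfloor}$.*

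**Proof:** (i) The lower bound is Lemma 2.1 with intervals of length three.

Let the steps be equal, and write $K=3l+r$ with $0\le r\le2$. Take as centers the $2^l$ words consisting of the first $r$ letters of $01$, followed by $l$ blocks from $\{000,111\}$. For any $x$, the prefix keeps $e_k$ in $I=\{-1,0,1\}$. By Lemma 2.2 the blocks can be chosen successively so that $e_k$ stays in $I$. Thus the centers form a cover.

(ii) We construct $P_K$ words with pairwise distances at least $3a$, starting with $P_0=P_1=1$ and $P_2=2$ (the words $00$ and $22$). Words beginning with different members of $\{22,012,000\}$ are at least $3a$ apart. Continuing each prefix by a family for the remaining stages gives $P_K=P_{K-2}+2P_{K-3}$. By induction, $P_K\ge\rho^{K-1}$.

For equal steps, write each ternary letter as a sum of two bits. Take the cover from (i) for $2K$ bits, and add the bits of each center in consecutive pairs. The resulting ternary words form a cover. □

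The binary cover uses ties among the smallest steps. Without such ties the exponent changes.

**Theorem 2.4 (square-root solution)** *Let $K\ge2$. If the smallest step occurs only once, then*

$$\nu\ge2^{\lfloor K/2\rfloor}\quad(d=2),\qquad\qquad \nu\ge\tfrac34\,2^K\quad(d=3).$$

*If $a_1<a_K\le a_{K-1}\le\dots\le a_2\le2a_1$, then*

$$\nu\le2^{\lceil K/2\rceil}\quad(d=2),\qquad\qquad \nu\le2^K\quad(d=3).$$

**Proof:** For $d=2$, apply Lemma 2.1 to intervals of length two. For $d=3$, join the stage of the smallest step to an adjacent stage, which gives a factor 3. Each other stage gives a factor of at least 2.

Now assume the stated ordering. Suppose that $e_1=1$ and $e_k\in\{0,1\}$ for all $k$. The nonzero differences $x_j-y_j$ then alternate in sign, so

$$\sum_{j\le k}a_j(x_j-y_j)=a_1-(a_{j_1}-a_{j_2}+a_{j_3}-\cdots),\qquad 2\le j_1<j_2<\cdots .$$

The alternating sum of nonincreasing numbers lies in $[0,2a_1]$. Hence $c(x,y)\le a$. The same holds if $e_1=-1$ and all $e_k\in\{-1,0\}$.

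For $d=2$, begin $y$ with $01$ if $x_1=1$ and with $10$ if $x_1=0$. Continue with blocks $00$ or $11$ according to Lemma 2.2. If one letter remains, copy it from $x$. This uses $2^{\lceil K/2\rceil}$ centers.

For $d=3$, choose $y_1\in\{0,1\}$ with $|x_1-y_1|=1$. Choose each later $y_k\in\{0,2\}$ by Lemma 2.2. This uses $2^K$ centers. □

The test trees in [7] have strictly increasing steps. For this class we use a result of Cooper, Ellis and Kahng [2]. There is a constant $C$ such that, for every $l\ge0$, some $Z_l\subset\{0,1\}^l$ with $\#Z_l\le C2^l/(l+1)$ has the following property: every word can be moved into $Z_l$ by increasing at most one letter by one.

**Theorem 2.5 (increasing steps)** *Let $d\in\{2,3\}$, $a_1<\dots<a_K$ and $r:=\#\{k:a_k\le2a_1\}$. Then*

$$\frac{N}{(d-1)r+1}\le\nu\le\frac{3C}{2}\,\frac Nr .$$

**Proof:** Let $c(x,y)=a$. Then $x_1-y_1=\pm1$, and by symmetry we take the plus sign. A second difference, at stage $j$, requires $x_j-y_j=-1$ and $j\le r$. A third difference, at stage $l>j$, would give a partial sum that is at least $a_1-a_j+a_l>a$ or at most $a_1-a_j-a_l<-a$.

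Thus the words at distance $a$ from $x$ arise by changing $x_1$ by one and at most one of $x_2,\dots,x_r$ by one in the opposite direction. There are at most $(d-1)r$ of them, which proves the lower bound.

The result of [2] extends to ternary words: fix the positions of the letter 2 and use a binary code on the other positions. This takes at most

$$\sum_{j=0}^l\binom lj\frac{C2^j}{j+1}\le\frac{3C}2\,\frac{3^l}{l+1}$$

words. Let $Z$ be the binary or ternary code of length $r-1$.

If $x_1\ge1$, put $y_1=x_1-1$ and move $(x_2,\dots,x_r)$ into $Z$. If $x_1=0$, put $y_1=1$ and use the image of $Z$ under the letter reflection $z\mapsto d-1-z$. Copy all later letters. This gives a cover with at most $d\cdot\#Z\cdot d^{K-r}$ elements. □

Since $r\le K$ and $r=K$ is possible, the table in Section 1 follows.

## 3 Minimal distances of binary trees

Both hardness proofs control the number of centers by charging a price $\lambda>0$ for each one. We allow repeated points, counted separately, and write $F_\lambda(S):=F(S)+\lambda\,\#S$.

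**Lemma 3.1 (decomposition)** *Suppose that the points are divided into parts of diameter at most $\lambda$, with distances greater than $\lambda$ between different parts. Then the minimizers of $F_\lambda$ are the unions of minimizers for the separate parts. A minimizer with $n$ elements solves (1).*

**Proof:** If a part contains no center, adding one of its points decreases $F$ by more than $\lambda$. If every part contains a center, all nearest centers lie in the same part as the points they serve, so $F_\lambda$ is additive over the parts. The last claim holds because $\lambda\,\#S$ is constant on sets of size $n$. □

Formula (2) can be evaluated in time polynomial in the length of the list of steps. The next result excludes such a formula for all $n$, unless #P-hard problems are solvable in polynomial time. As in [13], the source of hardness is counting knapsack solutions.

**Theorem 3.2 (binary trees)** *Given $n$ and the integer steps of a regular binary tree in binary notation, computing $D_n^{min}$ is #P-hard under Turing reductions. This holds for $n=2$, and also under the restriction $n\ge N^{1-\varepsilon}$ for any fixed $\varepsilon>0$.*

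**Proof:** Let $b_1,\dots,b_s$ be positive integers with $s\ge2$ and sum $B$, and let $t$ be an integer with $0\le t\le B$. Counting the $x\in\{0,1\}^s$ with $b\cdot x\ge t$ is #P-hard (see [4]). Put $A=100B$ and consider the steps

$$b_1,\dots,b_s,\;2A,\;3A,\;4A-2t .$$

The last three letters divide the scenarios into eight classes of size $2^s$. Let $\lambda=3A2^s$.

First replace all $b_i$ and $t$ by zero. This changes every distance by at most $3B$, and hence changes $F$ by less than $A2^s/4$. In units of $A2^s$, the modified $F_\lambda$ is an integer, and it is bounded as follows.

- With one center it is at least $6\cdot2+5+3=20$, because the classes $000$ and $111$ are $9A$ apart.
- With $k\ge3$ centers it is at least $2\max\{8-k,0\}+3k\ge19$.
- With two centers it is at least 18. Equality requires their classes to cover all eight classes within distance $2A$.

By the proof of Theorem 2.5, a class has at most three others at distance $2A$, and only $100$ and $011$ have three. These two do form a cover, the one used in [7]. Therefore every minimizer of the original $F_\lambda$ has one center in class $100$ and one in class $011$.

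The first center serves the classes $100,000,010,001$, since the modified distances favor it by at least $A>6B$. Write it as $(y,100)$ with $y\in\{0,1\}^s$. For $x\in\{0,1\}^s$ put $z_k=\sum_{i\le k}b_i(x_i-y_i)$ and $z=z_s$. The four scenarios with prefix $x$ in these classes have distances

$$\max_k|z_k|,\qquad 2A-z,\qquad 2A-z,\qquad 2A+\max\{-z,\,z-2t\}$$

from the center. Since $\max_k|z_k|\ge z$ and $z\le b\cdot x$, their sum is at least

$$6A-2\min\{z,t\}\ \ge\ 6A-2\min\{b\cdot x,t\}.$$

For $y=0$, equality holds throughout for every $x$. Complementing all letters gives the same result for the second center. Hence

$$N D_2^{min}=12A2^s-4\sum_{x}\min\{b\cdot x,t\}.$$

For $t\ge1$, the values at $t-1$ and $t$ differ by $4\,\#\{x:b\cdot x\ge t\}$. This proves the claim for $n=2$.

Now append $p\ge(s+2)/\varepsilon$ steps of size $3\lambda$. The new tree consists of $2^p$ isometric copies of the old one, each of diameter at most $\lambda$, at mutual distances at least $3\lambda/2$. By Lemma 3.1, its minimal distance for $n=2^{p+1}\ge N^{1-\varepsilon}$ equals the old $D_2^{min}$. □

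Theorem 3.2 does not exclude an algorithm for binary trees that is polynomial in $N$, and we leave that question open. For unrestricted $d$, the next section excludes such an algorithm unless P = NP.

## 4 Regular trees with two stages

For $K=1$, problem (1) is a median problem on the line and is solvable in polynomial time [6]. One more stage makes it hard.

**Theorem 4.1 (two stages suffice)** *Fix $K\ge2$ and $\theta\in(0,1)$. Given a regular tree with $K$ stages and arbitrary branching degree, an integer $n$ with $\theta N\le n<N$, and a rational number $D$, it is NP-complete to decide whether $D_n^{min}\le D$. This holds when all scenarios are listed and their coordinates are integers bounded by a polynomial in $N$.*

We shall force one center near each point of a grid and leave it two possible positions. Scenarios halfway between two centers couple their choices. Because the increments are independent, a first-stage value inserted for one pair of centers also acts on all other rows. The construction makes these unwanted effects cancel.

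### The auxiliary problem

Consider the grid graph on $\{1,\dots,m\}^2$, and let $\kappa_j=(-1)^j$. A horizontal edge $e$ from $(i,j)$ to $(i+1,j)$ has sign $\kappa_e=\kappa_j$ and label $t_e=10j$. A vertical edge from $(i,j)$ to $(i,j+1)$ has sign $\kappa_e=1$ and label $t_e=10j+5$.

Each edge carries integers $q_e\ge0$ and $h_e$ with $q_e+|h_e|\le10$. Both vanish if $e$ has an end on the boundary of the grid. For signs $\sigma_p\in\{\pm1\}$ at the vertices, put

$$H(\sigma):=\sum_{e=(p,p')}\big[h_e(\sigma_p+\kappa_e\sigma_{p'})-q_e\kappa_e\sigma_p\sigma_{p'}\big]. \tag{3}$$

**Lemma 4.2** *It is NP-hard to decide whether $\min_\sigma H(\sigma)$ is at most a given integer.*

This is a variant of Barahona's theorem on planar spin systems in a field [1]. A proof is given in the Appendix.

### The product set

We describe a two-stage scenario by its increments $(u,v)$. The norm becomes

$$\|(u,v)\|=\max\{|u|,|u+v|\}=|u+v/2|+|v/2| . \tag{4}$$

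Put $L=100m$, $M=10^6m^4$ and $\lambda=12M^2$. For each edge $e$, let $\Pi_e$ be the following multiset of 40 integers.

| value | $-t_e-1$ | $-t_e$ | $-t_e+1$ | $t_e-1$ | $t_e+1$ |
|---|---|---|---|---|---|
| multiplicity | $10-q_e-h_e$ | $2q_e$ | $10-q_e+h_e$ | $10$ | $10$ |

By *rounding* $\Pi_e$ we mean replacing each entry by the nearer of $\pm t_e$. The result is symmetric. If $q_e=h_e=0$, then $\Pi_e$ itself is symmetric.

We define multisets $X$ of first increments and $Y$ of second increments. Each element is a base value plus an offset.

| | base value | offsets |
|---|---|---|
| $X$ | $4Li$, $\;1\le i\le m$ | $\pm1$, each $M$ times, and $\Pi_e$ for all vertical $e$ in column $i$ |
| $X$ | $4Li+2L$, $\;1\le i<m$ | $\Pi_e$ for all horizontal $e$ between columns $i$ and $i+1$ |
| $Y$ | $6Lj$, $\;1\le j\le m$ | $\pm(1-\kappa_j)$, each $M$ times, and $\pm20j$, each once |
| $Y$ | $6Lj+3L$, $\;1\le j<m$ | $\pm(10j+5)$, each once |

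For even $j$, the offset 0 thus occurs $2M$ times. Both multisets have at most $4Mm$ elements.

A point of $X\times Y$ is *heavy* if both of its offsets are among those listed $M$ times, and *light* otherwise. There are at most $(80m^2+4m)\,4Mm\le336Mm^3$ light points.

Call $z_{ij}=(4Li,6Lj)$ a *site*. For a sign vector $\sigma$ define

$$S_\sigma:=\{z_{ij}+\sigma_{ij}(\kappa_j,\,1-\kappa_j):1\le i,j\le m\}\subset X\times Y .$$

**Lemma 4.3 (position of the centers)** *Up to the choice among repeated points, every minimizer of $F_\lambda$ on $X\times Y$ is one of the sets $S_\sigma$.*

**Proof:** Each site has $4M^2$ heavy points, all within distance 3 of it. We describe their offsets in the coordinates $(u,u+v)$.

For even $j$ they are $\pm(1,1)$. Serving them from either position costs $c_j=4M^2$. For odd $j$ they are $\pm(1,-1)$ and $\pm(1,3)$. Serving them costs $c_j=8M^2$ from a position in the first pair, which is the pair used by $S_\sigma$, and $12M^2$ from a position in the second pair.

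Different sites are at least $4L$ apart. Charge to each site the cost of its heavy points and the price of all centers within distance $L$ of it. If there is exactly one such center and it has a position allowed in $S_\sigma$, the charge is $\lambda+c_j$. In every other case the charge is larger by at least $4M^2$:

- With no such center, it is at least $4M^2(L-3)$.
- With two or more, it is at least $24M^2$.
- With one center at another heavy position, it is $\lambda+12M^2$.
- With one light center, it is at least $\lambda+24M^2$, because light points have distance at least 9 from every site.

A center that is charged to no site adds $\lambda$.

For $S_\sigma$, every light point is within $4L$ of a center. The light points therefore cost at most $336Mm^3\cdot4L<M^2$. Thus every $S_\sigma$ is better than every set of another form. □

**Lemma 4.4 (cancellation)** *There are numbers $\gamma$ and $\beta_p$, computable in polynomial time, such that*

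$$F(S_\sigma)=\gamma+\sum_{p\text{ on the boundary}}\beta_p\sigma_p+H(\sigma). \tag{5}$$

**Proof:** We group the points by their pair of base values. By (4), these pairs have the following distances from the sites.

| pair of base values | nearest sites | distance | other sites |
|---|---|---|---|
| $z_{ij}$ | $z_{ij}$ | $0$ | $\ge4L$ |
| $z_{ij}+(0,3L)$ | $z_{ij},\ z_{i,j+1}$ | $3L$ | $\ge4L$ |
| $z_{ij}+(2L,0)$ | $z_{ij},\ z_{i+1,j}$ | $2L$ | $\ge4L$ |
| $z_{ij}+(2L,3L)$ | $z_{i,j+1},\ z_{i+1,j}$ | $2L$ | $\ge5L$ |

Offsets have norm at most $31m$, and centers have distance 1 from their sites. So only the centers at the listed sites serve a group.

From now on $(u,v)$ denotes the offset of a point, and $\simeq$ denotes equality up to a term independent of $\sigma$. For $w\in\mathbb Z$ and $\mu\in\{-1,0,1\}$ we have

$$-|w-\mu|=-|w|+\psi(w,\mu),\qquad \psi(w,\mu):=\begin{cases}\mu\operatorname{sgn}w,&w\ne0,\\-|\mu|,&w=0.\end{cases} \tag{6}$$

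*Case (1): the group at $z_{ij}$.* Write $\tau=\sigma_{ij}$ and $\kappa=\kappa_j$. A point costs

$$\Big|u+\frac v2-\frac{1+\kappa}2\tau\Big|+\Big|\frac v2-\frac{1-\kappa}2\tau\Big| .$$

The sum of the second terms does not depend on $\tau$, because the offsets $v$ are symmetric. The first term depends on $\tau$ only if $\kappa=1$, and then it is $\simeq-\tau\operatorname{sgn}(u+v/2)$. In that case $v/2\in\{0,\pm10j\}$, while the labels of vertical edges are congruent to 5 modulo 10. Rounding the $\Pi_e$ therefore preserves these signs. After rounding, the group is symmetric and the signs sum to zero. The cost of the group is constant.

*Case (2): the group on a vertical edge $e$.* Let $\tau,\tau'$ be the signs at its lower and upper ends, and put $\mu=(\tau+\tau')/2$. The two distances are $3L+u+v-\tau$ and $3L-u-v+\tau'$. By (6), their minimum is

$$\simeq\frac{\tau'-\tau}2+\psi(u+v,\mu).$$

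Here $v=\pm t_e$. Rounding the multisets of the other edges does not change $\psi$. If $q_e=h_e=0$, the group is then symmetric and $u+v$ never vanishes, so the terms $\psi$ cancel.

For general $q_e,h_e$, the only terms that change are those with $v=t_e$ and $|u+t_e|\le1$. They add $2h_e\mu-2q_e|\mu|$. The group therefore costs

$$\simeq\alpha(\tau'-\tau)+2h_e\mu-2q_e|\mu| , \tag{7}$$

where $\alpha$ is half the size of the group. This number is the same for all vertical edges.

*Case (3): the group on a horizontal edge $e$ in row $j$.* Let $\tau,\tau'$ be the signs at its left and right ends. Put $\kappa=\kappa_j$ and $\mu=(\tau+\kappa\tau')/2$. The second offsets come in pairs $\pm v$ with $v$ even and $v\ge1-\kappa$.

The point $(u,v)$ has distances $2L+u+v-\tau$ and $2L-u+\kappa\tau'$ from the two centers. The point $(u,-v)$ has distances $2L+u-\kappa\tau$ and $2L-u+v+\tau'$. Together they cost

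$$\simeq\frac{1+\kappa}2(\tau'-\tau)+\psi(u+v/2,\mu)+\psi(u-v/2,\kappa\mu).$$

Again we may round the multisets of the other edges. Suppose first that $q_e=h_e=0$. Then $u\pm v/2$ never vanishes, and $s_j:=\sum\operatorname{sgn}(u+v/2)$ depends only on the row. By symmetry, $\sum\operatorname{sgn}(u-v/2)=-s_j$. The terms $\psi$ thus sum to $(1-\kappa)s_j\mu$. This is zero for $\kappa=1$ and equals $s_j(\tau-\tau')$ for $\kappa=-1$.

For general $q_e,h_e$, only the terms $\psi(u+v/2,\mu)$ with $v=2t_e$ and $|u+t_e|\le1$ change. Hence the group costs

$$\simeq\alpha_j(\tau'-\tau)+2h_e\mu-2q_e|\mu| , \tag{8}$$

where $\alpha_j$ depends only on the row.

*Case (4): the group at $z_{ij}+(2L,3L)$.* The distances are $2L+u-\kappa_{j+1}\sigma_{i,j+1}$ and $2L-u+\kappa_j\sigma_{i+1,j}$. Half of the points have $u\le-9$ and half have $u\ge9$. The group therefore costs

$$\simeq\alpha'(\kappa_j\sigma_{i+1,j}-\kappa_{j+1}\sigma_{i,j+1}), \tag{9}$$

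with $\alpha'$ independent of $i$ and $j$.

Now add all groups. The first terms of (7) telescope along columns, those of (8) along rows, and the terms (9) along antidiagonals. They leave only a linear function of the boundary signs. In both (7) and (8),

$$2h_e\mu-2q_e|\mu|=h_e(\tau+\kappa_e\tau')-q_e\kappa_e\tau\tau'-q_e .$$

This proves (5). The coefficients are found by evaluating $F(S_\sigma)-H(\sigma)$ at one sign vector and after each single change of a boundary sign. □

Since $H$ does not involve the boundary signs, the two lemmas give

$$\min F_\lambda=\lambda m^2+\gamma-\sum_p|\beta_p|+\min H\qquad\text{on }X\times Y. \tag{10}$$

The same conclusion, possibly with other $\gamma$ and $\beta_p$, holds on $X\times(-Y)$. Indeed, all offsets in $Y$ are symmetric, so up to translation $-Y$ merely lists the rows, with their signs and labels, in reverse order. Neither proof uses this order, and the term of a vertical edge in (3) is symmetric in its ends. By the isometry $(u,v)\mapsto(-u,-v)$, the conclusion holds on all four products $(\pm X)\times(\pm Y)$.

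**Proof of Theorem 4.1:** Membership in NP is clear. For hardness, start from an instance of Lemma 4.2. We may assume that $\theta$ is rational. Let $d$ be the least even integer with $d\ge16Mm/(1-\theta)$, and put $\Lambda=30M^2$.

The positive half of $V_1$ consists of the block $X+\Lambda$, followed by single values at successive distances $\Lambda$, with $d/2$ elements in total. The negative half is its mirror image. Define $V_2$ in the same way from $Y$. For $k>2$, let $V_k=\{\pm\Lambda,\pm2\Lambda,\dots,\pm d\Lambda/2\}$. For the moment, $V_1$ and $V_2$ are multisets.

Regard every single value as a block, and divide the scenarios into parts according to the blocks of their increments. The distance between two scenarios is at least half the difference of their increments at any stage. So different parts are at distance at least $\Lambda/2>\lambda$. Each part has diameter at most $10Lm<\lambda$. There are three kinds of parts.

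- There are $4d^{K-2}$ parts isometric to one of the products $(\pm X)\times(\pm Y)$. Each receives $m^2$ centers, and (10) applies.
- Some parts have exactly one nontrivial block. They contain at most $4Mm$ points, so any one center serves them at cost less than $\lambda$. Each receives exactly one center, which can be found by enumeration.
- The remaining parts are single scenarios, and each receives one center. There are at least $(1-8Mm/d)^2N\ge\theta N$ of them.

Let $n$ be the total number of these centers. Then $\theta N\le n<N$, and Lemma 3.1 gives

$$ND_n^{min}=\Gamma+4d^{K-2}\min H, \tag{11}$$

where the integer $\Gamma$ is computable in polynomial time.

It remains to remove repetitions. In $V_1$ and $V_2$, add $l/(10Nd)$ to the $l$-th positive element and subtract it from the mirror image. We obtain symmetric sets of $d$ distinct numbers, and hence a regular tree. Each scenario moves by at most $1/(10N)$, so every $F(S)$ changes by at most $1/5$. For an integer $h$, (11) now shows that

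$$\min H\le h\quad\Longleftrightarrow\quad ND_n^{min}\le\Gamma+4d^{K-2}h+\tfrac12 .$$

Multiplication by $10Nd$ makes all coordinates integers. Both $N$ and these integers are polynomially bounded in $m$, and $m\le N$. □

## 5 Test trees

Lemma 2.1 shows that the fractions $1/4$ and $2/9$ cannot be lowered under the hypotheses of [7]. Two of the test trees used there already attain them.

**Example 5.1 (binary tree)** Example 4.1 of [7] has $K=10$ and increasing steps $1,\ 1.2,\ 1.4,\ 1.8,\ 2.2,\dots$ The intervals $\{1,2\}$ and $\{3,4\}$ and the six remaining single stages give $\nu\ge2^8$. Together with the 3/4-solution, this yields $\nu=256$.

**Example 5.2 (ternary tree)** Example 4.2 of [7] has steps $0.7,\ 0.9,\ 1.2,\ 1.5,\ 2.6,\ 3.3$. The interval $\{1,2\}$ and the four remaining single stages give $\nu\ge3\cdot2\cdot3^3$. Together with the 7/9-solution, this yields $\nu=162$.

**Example 5.3 (deep reductions)** Consider binary trees with $N=1024$, the size of Example 5.1, and $a=1$. If all steps equal 1, Theorem 2.3 shows that $D_n^{min}=(N-n)/N$ holds exactly for $n\ge8$. For the pairwise different steps $1,\ 2,\ 1.9,\ 1.8,\dots,1.2$, Theorem 2.4 shows that it holds exactly for $n\ge32$. These trees provide known optimal values for testing heuristics at small $n$, where the tables of [7] list only lower bounds.

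## Appendix

**Proof (Lemma 4.2):** Deciding whether a planar graph $G$ of maximum degree three has an independent set of a given size is NP-complete [5]. We may assume that $G$ has no isolated vertices. In polynomial time, $G$ can be drawn in a grid of polynomial size, with its edges represented by internally disjoint grid paths [12].

Enlarge the drawing by the factor 6 and keep it away from the boundary of the grid. Its horizontal edges then lie in even rows, so all its edges have sign $+1$.

In each path choose one enlarged unit segment. Replace its third edge, counted from the left or from below, by the other three sides of the unit square above it or to its right. The new vertices are congruent to $(2,1),(3,1)$ or to $(1,2),(1,3)$ modulo 6, so the paths remain disjoint. Every unit square has exactly one negative side. Hence every path now has exactly one negative edge.

Deleting the negative edges leaves one tree $T_g$, with at least one edge, for each vertex $g$ of $G$. Put $q_e=9$ on the edges of these trees and $q_e=2$ on the negative edges of the drawing. On one edge of each $T_g$ put $h_e=\deg g-2$. All other coefficients are zero.

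Suppose that $\sigma$ is not constant on some $T_g$. Making it constant there decreases the coupling terms inside $T_g$ by at least 18 and increases the other terms by at most $3\cdot4+4=16$. So a minimizer has a constant value $2x_g-1$ on each $T_g$, with $x_g\in\{0,1\}$. For such sign vectors, expanding (3) gives

$$H=H_0+8\Big(\sum_{gg'\in E(G)}x_gx_{g'}-\sum_gx_g\Big)$$

with a known integer $H_0$. Setting $x_g=0$ at one end of an edge with $x_g=x_{g'}=1$ never increases the bracket. Its minimum is therefore the negative of the independence number of $G$. □
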